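# THE LARGEST DOMAIN OF HADAMARD DIFFERENTIABILITY FOR ERROR-REDUCING CORRECTIONS OF QUANTILE CROSSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rearrangement turns an estimated quantile curve into a monotone one without increasing its estimation error. When the population curve is not monotone, the delta method of Chernozhukov, Fernández-Val and Galichon applies to smooth curves away from their critical values. This paper determines how far these restrictions can be removed by changing the operator. We construct operators $T_\varepsilon$ that fix monotone curves, preserve order, contract every $L^p$ distance, and differ from rearrangement by at most $\varepsilon$ times the depth of the crossing. They are Hadamard differentiable in the uniform norm, tangentially to continuous functions, at every continuous curve without a plateau. A plateau is a flat piece that takes part in no crossing. Conversely, no monotone correction that never increases $L^1$ error is differentiable at a continuous curve with a plateau. Suppose the population curve is continuous and has no plateau, and its estimator has a continuous Gaussian limit at rate $r_n$. Then the Gaussian and bootstrap approximations, centered at the corrected population curve, hold on the entire domain provided $r_n\varepsilon_n\to\infty$. This condition is sharp: at a simple fold with nondegenerate noise, no statistic within a constant multiple of $1/r_n$ of the rearranged estimate is asymptotically normal.

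## 1. Introduction

Linear quantile regression provides the leading example of our problem. At a regressor value $x$, the fitted curve $\hat Q(u)=x'\hat\beta(u)$ estimates a population curve $Q(u)=x'\beta(u)$, which in turn approximates a true quantile function $Q_0$. The fitted curve need not be increasing. Chernozhukov, Fernández-Val and Galichon (2006, 2010), henceforth CFG, distinguish two situations:

(1) (Monotonically correct case). The curve $Q$ is increasing, and all crossing comes from sampling error.

(2) (Monotonically incorrect case). The model is misspecified, and $Q$ itself crosses.

In both cases they replace $\hat Q$ by its increasing rearrangement

$$\hat Q^*(u)=\inf\Big\{y:\int_0^1 1\{\hat Q(v)\le y\}\,dv\ge u\Big\}.$$

This correction does no harm in any sample:

$$\|\hat Q^*-Q_0\|_p\le\|\hat Q-Q_0\|_p,\qquad 1\le p\le\infty. \tag{1.1}$$

It also admits a delta method. Let $Q$ be continuously differentiable with finitely many critical points. Suppose that the value $Q^*(u)$ is attained only at interior points $v_j$ with $Q'(v_j)\neq0$. Then the Hadamard derivative of $Q^*(u)$ in the direction $h$ is

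$$\bar h=\Big(\sum_j\frac1{|Q'(v_j)|}\Big)^{-1}\sum_j\frac{h(v_j)}{|Q'(v_j)|}. \tag{1.2}$$

The resulting limit theory leaves out neighborhoods of the critical values of $Q$, whose locations are unknown in practice. CFG ask whether smoothing can restore uniform convergence on the whole domain, and they show that a moving average of fixed width does so. A moving average, however, alters curves that were monotone to begin with. It therefore creates bias under correct specification and gives up (1.1).

This paper finds out how much differentiability is compatible with (1.1). Call an interval $[a,b]$, $a<b$, a *plateau* of $Q$ if, for some $y$,

$$Q\le y\ \text{ on }[0,b]\qquad\text{and}\qquad Q\ge y\ \text{ on }[a,1]. \tag{1.3}$$

The first result is a construction. For $0<\varepsilon\le1$ we define an operator $T_\varepsilon$ that returns monotone curves, has the property (1.1), and satisfies

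$$\|T_\varepsilon f-f^*\|_\infty\le\varepsilon\sup_{u\le v}\{f(u)-f(v)\}$$

for every bounded measurable $f$. It is Hadamard differentiable in the uniform norm at *every continuous curve without a plateau*. No index is excluded. The curve may be nowhere differentiable, and it may have infinitely many turning points or flat pieces.

The second result is that this set of curves cannot be enlarged. If a monotone correction satisfies (1.1) for $p=1$, then it is not differentiable at any continuous curve with a plateau.

The third result identifies how far one must move from rearrangement. Let $r_n(\hat Q-Q)$ converge to a continuous Gaussian process, with $Q$ continuous and without a plateau. Then $r_n(T_{\varepsilon_n}\hat Q-T_{\varepsilon_n}Q)$ has uniform Gaussian and bootstrap approximations whenever $r_n\varepsilon_n\to\infty$, however slowly. In the other direction, let $Q$ have a simple fold and let the noise be nondegenerate, as defined in Section 2.4. Then no statistic that stays within a constant multiple of $1/r_n$ of $\hat Q^*$ at the corresponding index is asymptotically normal.

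The construction has two costs. In case (2), inference concerns $T_\varepsilon Q$, which obeys the same error bound as $Q^*$ but generally differs from it. Also, $T_\varepsilon$ is equivariant to changes of location and scale, but not to all increasing transformations. We show that the second cost is unavoidable.

The closest earlier differentiability results are those of CFG and their extension to multivariate arguments by Chernozhukov, Fernández-Val and Luo (2018). Both concern regular values. Daouia and Park (2013) and Westling, van der Laan and Carone (2020) obtain first order equivalence for other corrections when the target is monotone. Chen et al. (2021) study operators with finite sample properties such as (1.1), and use them to correct existing confidence bands. For particular operators, nonstandard behavior on flat pieces is documented by Jankowski and Wellner (2009) and Dette, Kroll and Volgushev (2026); Beare and Fang (2017) treat the analogous question for concavity. Hirano and Porter (2012) and Fang and Santos (2019) describe the general consequences of nondifferentiability for inference. To our knowledge, no error-reducing correction was known to be differentiable in the uniform norm even at all the smooth curves considered by CFG.

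The proofs borrow two ideas. One is the argument of Crandall and Tartar (1980) that maps preserving order and integrals are contractions. The other is that averaging over random perturbations smooths a Lipschitz map; see Johanis (2003) for Banach spaces and Berthet et al. (2020) for ranking and other discrete problems. Additive noise cannot be used here, since it moves monotone curves. We instead use random transfers that act only where the curve crosses. The main step is to show that these transfers, together with constants, generate every direction that matters at a given index.

## 2. Corrected Quantile Curves: Analytical and Empirical Properties

Let $\mathcal U=[0,1]$, with Lebesgue measure $\lambda$. Any compact range of indices reduces to this one by rescaling. We write $\ell^\infty$ for the bounded Borel functions on $\mathcal U$ with the supremum norm, and $C$ for the continuous functions. The rearrangement $f^*$ is defined as above for $u>0$, and $f^*(0)=f^*(0+)$. The regressor value $x$ is suppressed until Section 2.3.

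A *monotonization* is any map $T$ from $\ell^\infty$ to the nondecreasing real functions on $\mathcal U$ such that

$$\|Tf-g\|_1\le\|f-g\|_1\quad\text{for all } f\in\ell^\infty\text{ and all nondecreasing } g. \tag{2.1}$$

Rearrangement, isotonic regression and their convex combinations are examples (Chernozhukov, Fernández-Val and Galichon, 2009).

### 2.1. Basic Analytical Properties

Define the monotone envelopes and the crossing depth of $f$ by

$$m_f(u)=\inf_{v\ge u}f(v),\qquad M_f(u)=\sup_{v\le u}f(v),\qquad d(f)=\sup_{u\le v}\{f(u)-f(v)\}.$$

For $Q\in C$ the envelopes $m=m_Q$ and $M=M_Q$ are continuous. The *crossing region* $O=\{m<M\}$ is relatively open. Its complement $Z=\{m=M\}$ consists of the indices that take part in no crossing.

Let $\mathcal Q$ be the set of continuous curves without a plateau. By (1.3), a continuous $Q$ belongs to $\mathcal Q$ exactly when it is one-to-one on $Z$. In particular, $\mathcal Q$ contains every continuous curve that is constant on no interval.

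The construction starts from a transfer across a single index. For $f\in\ell^\infty$ and $(s,\theta)\in(0,1)^2$, let $c=c_f(s,\theta)$ be the smallest solution of

$$\theta\int_0^s(f(v)-c)_+\,dv=(1-\theta)\int_s^1(c-f(v))_+\,dv, \tag{2.2}$$

and put

$$\Gamma_{s,\theta}f(u)=-\theta\,(f(u)-c)_+1\{u\le s\}+(1-\theta)(c-f(u))_+1\{u>s\}. \tag{2.3}$$

Adding $\Gamma_{s,\theta}f$ to $f$ lowers high values to the left of $s$ and raises low values to the right of $s$, by equal total amounts.

Next we combine the transfers with random weights. List the monomials $s^i\theta^j$, $i,j\ge0$, starting with the constant $1$. Let $w_k(s,\theta)$ be $2^{-k}$ times the $k$th monomial, $k\geq1$. For a bounded real sequence $\xi$ and $\varepsilon\in[0,1]$, define

$$B_kf=\int_0^1\!\!\int_0^1w_k(s,\theta)\,\Gamma_{s,\theta}f\,ds\,d\theta,\qquad A_{\varepsilon,\xi}f=f+\varepsilon\sum_{k\ge1}\xi_kB_kf .$$

Fix a continuously differentiable probability density on $\mathbb R$ that vanishes outside $[1/2,1]$. Draw $\xi_1,\xi_2,\dots$ independently from it, and set

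$$T_\varepsilon f(u)=E_\xi\big[(A_{\varepsilon,\xi}f)^*(u)\big]. \tag{2.4}$$

The expectation makes $T_\varepsilon$ a deterministic operator.

**Proposition 1** (Basic Properties of $T_\varepsilon$). *Let $0<\varepsilon\le1$ and $f,g\in\ell^\infty$.*

1. *The curve $T_\varepsilon f$ is nondecreasing, has the same integral as $f$, and is continuous if $f$ is.*
2. *If $f\le g$, then $T_\varepsilon f\le T_\varepsilon g$. Also, $T_\varepsilon(a+bf)=a+bT_\varepsilon f$ for $a\in\mathbb R$ and $b>0$.*
3. *$\|T_\varepsilon f-f^*\|_\infty\le\varepsilon\,d(f)$. In particular, $T_\varepsilon f=f$ almost everywhere if $f$ is nondecreasing.*
4. *$\|T_\varepsilon f-T_\varepsilon g\|_p\le\|f-g\|_p$ for $1\le p\le\infty$.*

By the last two claims, $T_\varepsilon$ is a monotonization and shares the improvement property (1.1).

### 2.2. Functional Derivatives

The next proposition is the main result.

**Proposition 2** (Hadamard Derivative of $T_\varepsilon$). *For each $\varepsilon\in(0,1]$ and $Q\in\mathcal Q$ there is a linear operator $D_{\varepsilon,Q}:C\to C$ with the following properties. Throughout, $h\in C$, $h_n\to h$ in $\ell^\infty$, and $0\ne t_n\to0$.*

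1. *For every sequence $f_n\to Q$ in $\ell^\infty$,*
$$\Big\|\frac{T_\varepsilon(f_n+t_nh_n)-T_\varepsilon f_n}{t_n}-D_{\varepsilon,Q}h\Big\|_\infty\to0. \tag{2.5}$$
*The map $Q\mapsto D_{\varepsilon,Q}h$ is continuous from $\mathcal Q$ to $C$.*

2. *If $Q_n\in\mathcal Q$ converge uniformly to $Q$, $\varepsilon_n\in(0,1]$, and $t_n/\varepsilon_n\to0$, then*
$$\Big\|\frac{T_{\varepsilon_n}(Q_n+t_nh_n)-T_{\varepsilon_n}Q_n}{t_n}-D_{\varepsilon_n,Q_n}h\Big\|_\infty\to0. \tag{2.6}$$

3. *There are probability measures $\kappa_u$ such that $D_{\varepsilon,Q}h(u)=\int h\,d\kappa_u$. Moreover, $\int D_{\varepsilon,Q}h\,d\lambda=\int h\,d\lambda$, and $D_{\varepsilon,Q}h(u)=h(u)$ for $u\in Z$.*

4. *Fix $u$. Suppose that $\lim_{t\downarrow0}\{(Q+th)^*(u)-Q^*(u)\}/t$ exists for all $h\in C$ and is linear in $h$. Then $D_{\varepsilon,Q}h(u)$ converges to this limit as $\varepsilon\to0$.*

With $f_n=Q$, claim 1 is Hadamard differentiability tangentially to $C$. By claim 3, the derivative is the identity when $Q$ is strictly increasing. By claim 4, formula (1.2) is recovered at regular values as $\varepsilon\to0$. We use the measures $\kappa_u$ to extend $D_{\varepsilon,Q}$ to a linear contraction of $\ell^\infty$.

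**Proposition 3** (No Derivative at a Plateau). *Let $T$ be any monotonization, let $Q\in C$ have a plateau $[a,b]$, and let $a<u<v<b$. There is an $h\in C$ for which*
$$t\mapsto T(Q+th)(v)-T(Q+th)(u)$$
*is not differentiable at $t=0$.*

Together the two propositions give the following statement.

**Corollary 1** (Largest Domain of Differentiability). *For $Q\in C$ the following are equivalent, with differentiability understood in the uniform norm and tangentially to $C$:*

(a) *$Q$ has no plateau;*

(b) *some monotonization is Hadamard differentiable at $Q$;*

(c) *every $T_\varepsilon$, $0<\varepsilon\le1$, is Hadamard differentiable at $Q$.*

### 2.3. Empirical Properties of $T_\varepsilon\hat Q$

Now let the curves depend on $x$ in a compact set $\mathcal X\subset\mathbb R^d$. All operators act on $u$ for each $x$. We allow the population curve to change with the sample size, which covers misspecification that vanishes at any rate. Weak convergence and measurability conventions are those of van der Vaart and Wellner (1996). We use two assumptions.

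(A) The functions $Q_n$ and $Q$ are continuous on $\mathcal U\times\mathcal X$, all their sections $Q_n(\cdot,x)$ and $Q(\cdot,x)$ lie in $\mathcal Q$, and $Q_n\to Q$ uniformly. The estimate $\hat Q$ is bounded and measurable. For some $r_n\to\infty$,
$$G_n:=r_n(\hat Q-Q_n)\Rightarrow G\quad\text{in }\ell^\infty(\mathcal U\times\mathcal X),$$
where $G$ is a centered Gaussian process with continuous paths.

(B) A bounded measurable bootstrap estimate $\tilde Q$ is available. The conditional law of $\tilde G_n:=r_n(\tilde Q-\hat Q)$ given the data converges in probability to the law of $G$, in the bounded Lipschitz metric.

**Proposition 4** (Limit Theory on the Entire Domain). *Assume (A). Let $\varepsilon_n\in(0,1]$ be constants with $r_n\varepsilon_n\to\infty$, and write $T_n=T_{\varepsilon_n}$ and $D_n=D_{\varepsilon_n,Q_n}$.*

1. *Uniformly on $\mathcal U\times\mathcal X$,*
$$r_n(T_n\hat Q-T_nQ_n)=D_nG_n+o_P(1). \tag{2.7}$$
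*The bounded Lipschitz distance between the law of this process and that of the continuous Gaussian process $D_nG$ tends to zero. If $\varepsilon_n=\varepsilon$ is fixed, the process converges weakly to $D_{\varepsilon,Q}G$.*

2. *Under (B), also $r_n(T_n\tilde Q-T_n\hat Q)=D_n\tilde G_n+o_P(1)$ uniformly.*

3. *Assume (B), and suppose that $\int G(u,x_0)\,du$ has positive variance for some $x_0$. For $0<\eta<1$, let $\hat k$ be the conditional $(1-\eta)$-quantile of $\|T_n\tilde Q-T_n\hat Q\|_\infty$. Then*
$$P\big(T_n\hat Q-\hat k\le T_nQ_n\le T_n\hat Q+\hat k\ \text{ on }\mathcal U\times\mathcal X\big)\to1-\eta .$$

The band in claim 3 has monotone boundaries. By Proposition 1, it is never wider than the corresponding bootstrap band for the uncorrected curve.

### 2.4. Lower Bounds for Gaussian Approximation

We return to a single value of $x$. Say that a continuously differentiable $Q$ has a *simple fold* at $v_0\in(0,1)$ if two conditions hold. First, $v_0$ is a strict local extremum. Second, the other solutions of $Q(v)=Q(v_0)$ form a finite nonempty set of interior points $v_1,\dots,v_J$ with $Q'(v_j)\ne0$. The *index of the fold* is $u_0=\lambda\{Q\le Q(v_0)\}$. We define $\bar h$ by (1.2), summing over $j=1,\dots,J$.

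**Proposition 5** (Obstructions to Asymptotic Normality). *Let $Q\in C$ and $r_n(\hat Q-Q)\Rightarrow G$ in $\ell^\infty$, where $r_n\to\infty$ and $G$ is a centered Gaussian process with continuous paths. In each of the following cases, there are no constants $\mu_n$ for which $r_n(S_n-\mu_n)$ converges to a normal law, degenerate or not.*

1. *The curve $Q$ has a plateau $[a,b]$, and the law of $G$ has full support in $C$. The statistic is $S_n=T\hat Q(v)-T\hat Q(u)$, where $T$ is any monotonization and $a<u<v<b$.*

2. *The curve $Q$ has a simple fold at $v_0$ with index $u_0$, and $\operatorname{Var}(G(v_0)-\bar G)>0$. The statistic $S_n$ is arbitrary, subject to*
$$P\big(|S_n-\hat Q^*(u_0)|\le L_0/r_n\big)\to1\quad\text{for some constant }L_0 .$$

**Corollary 2** (Sharpness). *Let $Q\in\mathcal Q$, and let $Q$ and $\hat Q$ be as in case 2 of Proposition 5.*

1. *For constants $\varepsilon_n\in(0,1]$, the expansion (2.7) with $Q_n=Q$ holds if and only if $r_n\varepsilon_n\to\infty$.*
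2. *Suppose that a monotonization satisfies $T(\varphi\circ f)=\varphi\circ Tf$ for all $f$ and all continuous strictly increasing $\varphi$. Then $Tf=f^*$ almost everywhere for every $f$, and $T$ is not Hadamard differentiable at $Q$.*

## 3. Corrected Probability Curves

Nothing in Section 2 requires the argument of the curve to be a probability. Let $y\mapsto\hat P(y|x)$ estimate a distribution curve on a compact interval $\mathcal Y$. After rescaling $\mathcal Y$ to $[0,1]$, we can apply $T_\varepsilon$ to it directly. The result is nondecreasing. It takes values in $[0,1]$ if $\hat P$ does, because $T_\varepsilon$ preserves order and fixes constants.

Propositions 1–5 apply with $P$ in place of $Q$. When the population curve is a continuous distribution function, its plateaus are the subintervals of $\mathcal Y$ that carry no probability. If there are none, the derivative is the identity, and no assumption on a density is needed. For both kinds of curves, our results concern the corrected curve itself. We make no claim about differentiability of its inverse.

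## 4. Illustrative Examples

Consider the model, linear in $x$,

$$Q(u,x)=(4u-2)^3-x(4u-2),\qquad x\in[-2,2].$$

At $x=1$ this is the example in the 2006 version of CFG. The curve is increasing for $x\le0$. For $x>0$ it has two simple folds, with indices $1/2\pm\sqrt{x/12}$. By Proposition 5, with nondegenerate noise the rearranged estimate is not asymptotically normal at any of these points.

Isotonic regression has a similar defect. For $x>0$ it replaces the curve by zero on $|4u-2|\le\sqrt x$. Its value at $u=3/4$ is therefore $(1-x)_+$, which is not differentiable at $x=1$.

No section of $Q$ has a plateau. Hence Proposition 4 applies on all of $[0,1]\times[-2,2]$, including the point $(1/2,0)$ at which the two folds appear.

A second example separates plateaus from other flat pieces. Let $Q$ interpolate linearly between $(0,0)$, $(1/3,0)$, $(2/3,1)$ and $(1,-\zeta)$. For every $\zeta>0$, the flat piece takes part in a crossing, and $T_\varepsilon$ is differentiable at $Q$. For $\zeta=0$, the flat piece is a plateau, and no monotonization is differentiable at $Q$.

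## Appendix A. Proofs

We use the following elementary facts. The functions $f$ and $f^*$ have the same distribution under $\lambda$. Rearrangement preserves order and commutes with continuous nondecreasing transformations of the values. It satisfies $\|f^*-g^*\|_\infty\le\operatorname{ess\,sup}|f-g|$. If $f$ is continuous, then $f^*$ is continuous and has the same range.

Write $\Xi=[1/2,1]^{\mathbb N}$, which is compact in the product topology.

### A.1. Proof of Proposition 1

Let $\psi_f(c)$ be the left side of (2.2) minus the right side. It is continuous and nonincreasing in $c$, positive for $c<\inf f$, and negative for $c>\sup f$. Thus $c_f=\min\{c:\psi_f(c)\le0\}$ exists, lies in $[\inf f,\sup f]$, and is measurable in $(s,\theta)$. Since $\psi_f$ increases with $f$, so does $c_f$. Also, $c_{a+bf}=a+bc_f$ for $b>0$. It follows that $|c_f-c_g|\le\|f-g\|_\infty$.

Put $P_{s,\theta}f=f+\Gamma_{s,\theta}f$. Then

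$$P_{s,\theta}f=\begin{cases}(1-\theta)f+\theta\min(f,c_f)&\text{on }[0,s],\\ \theta f+(1-\theta)\max(f,c_f)&\text{on }(s,1].\end{cases}$$

So $P_{s,\theta}$ preserves order and is equivariant to location and scale. It is therefore a contraction in the supremum norm. By (2.2) it also preserves integrals. Since $\Gamma_{s,\theta}=P_{s,\theta}-\mathrm{id}$ and $\Gamma_{s,\theta}0=0$, we have

$$\|B_kf-B_kg\|_\infty\le2^{1-k}\|f-g\|_\infty,\qquad\|B_kf\|_\infty\le2^{1-k}\|f\|_\infty. \tag{A.1}$$

Hence $\xi\mapsto A_{\varepsilon,\xi}f$ is continuous from $\Xi$ to $\ell^\infty$. If $f$ is continuous, then $\Gamma_{s,\theta}f$ is continuous except possibly at $s$. By dominated convergence, $B_kf$ and $A_{\varepsilon,\xi}f$ are then continuous.

For $\xi\in\Xi$ let $W_\xi=\sum_k\xi_kw_k$. Then $W_\xi\ge1/4$, $\iint W_\xi<1$, and

$$A_{\varepsilon,\xi}f=\Big(1-\varepsilon\iint W_\xi\Big)f+\varepsilon\iint W_\xi(s,\theta)\,P_{s,\theta}f\,ds\,d\theta. \tag{A.2}$$

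Thus $A_{\varepsilon,\xi}$ preserves order and integrals and is equivariant to location and scale. The same is true of rearrangement. Claims 1 and 2 follow on taking expectations.

For claim 3, we show that $|\Gamma_{s,\theta}f|\le d(f)$ almost everywhere. If both sides of (2.2) vanish, then $\Gamma_{s,\theta}f=0$ almost everywhere. Otherwise there are $u'\le s<v'$ with $f(u')>c_f>f(v')$. In that case $f(u)-c_f\le f(u)-f(v')\le d(f)$ for $u\le s$, and $c_f-f(v)\le f(u')-f(v)\le d(f)$ for $v>s$. By Fubini's theorem, $|A_{\varepsilon,\xi}f-f|\le\varepsilon d(f)$ almost everywhere. This gives claim 3.

Claim 4 follows by the argument of Crandall and Tartar (1980). For $r\ge0$, put $k=\max(f,g+r)$. By claim 2,
$$(T_\varepsilon f-T_\varepsilon g-r)_+\le T_\varepsilon k-T_\varepsilon g-r.$$
By claim 1, the right side has integral $\int(f-g-r)_+$. Exchanging $f$ and $g$ and adding, we get

$$\int(|T_\varepsilon f-T_\varepsilon g|-r)_+\,d\lambda\le\int(|f-g|-r)_+\,d\lambda .$$

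For $p=1$ take $r=0$. For $1<p<\infty$ integrate against $p(p-1)r^{p-2}dr$. The case $p=\infty$ follows from claim 2. □

### A.2. Lemmas for Proposition 2

The first lemma is the standard link between continuous and uniform convergence, a form of which is also used by CFG.

**Lemma 1.** *Suppose that $\varphi_n(u_n)\to\varphi(u)$ whenever $u_n\to u$ in $\mathcal U$. Then $\varphi$ is continuous, and $\varphi_n\to\varphi$ uniformly.*

*Proof.* The hypothesis passes to subsequences, by filling the missing terms with $u$. Given $v_j\to u$, choose increasing $n_j$ with $|\varphi_{n_j}(v_j)-\varphi(v_j)|<1/j$. Then $\varphi(v_j)\to\varphi(u)$, so $\varphi$ is continuous. If the convergence were not uniform, compactness would give $v_j\to u$ and $n_j\uparrow\infty$ with $|\varphi_{n_j}(v_j)-\varphi(v_j)|$ bounded away from zero. But both terms tend to $\varphi(u)$. □

For $Q\in C$, write
$$L(s,c)=\int_0^s(Q-c)_+\,d\lambda,\qquad R(s,c)=\int_s^1(c-Q)_+\,d\lambda.$$

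**Lemma 2** (The Transfer Level). *Let $Q\in C$. The function $c_Q$ is continuous on $(0,1)^2$. If $s\in Z$, then $c_Q(s,\theta)=Q(s)$ and $\Gamma_{s,\theta}Q=0$. If $s\in O$, then $\theta\mapsto c_Q(s,\theta)$ is a bijection from $(0,1)$ onto $(m(s),M(s))$, with inverse $\theta=R/(L+R)$.*

*Proof.* The function $L(s,\cdot)$ is positive and strictly decreasing below $M(s)$, and zero from $M(s)$ on. The function $R(s,\cdot)$ is zero up to $m(s)$, and positive and strictly increasing above it. Since $m(s)\le M(s)$, the function $\theta L-(1-\theta)R$ is strictly decreasing in $c$. It is also jointly continuous, so its root is unique and continuous in $(s,\theta)$. The root equals $Q(s)$ if $m(s)=M(s)$, and lies in $(m(s),M(s))$ otherwise. The remaining claims follow from (2.2) and (2.3). □

**Lemma 3** (Derivative of the Transfers). *Let $Q\in\mathcal Q$ and $h\in C$. There are functions $\dot B_kh\in C$, vanishing on $Z$ and satisfying $\|\dot B_kh\|_\infty\le2^{1-k}\|h\|_\infty$, such that*

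$$\sum_k\Big\|\frac{B_k(f_n+t_nh_n)-B_kf_n}{t_n}-\dot B_kh\Big\|_\infty\to0$$

*whenever $f_n\to Q$ and $h_n\to h$ in $\ell^\infty$ and $0\neq t_n\to0$.*

*Proof.* Fix $u$, and discard the pairs $(s,\theta)$ for which one of the following holds:

- $s=u$;
- $s\in Z$ and $Q(s)=Q(u)$;
- $s\in O$, and $c=c_Q(s,\theta)$ satisfies $c=Q(u)$ or $\lambda\{Q=c\}>0$.

The second case involves at most one $s$, because $Q$ has no plateau. By Lemma 2, the third involves at most countably many $\theta$ for each $s$. So the discarded set is null, and it depends only on $Q$ and $u$.

Fix a remaining pair and put $c=c_Q(s,\theta)$. Note that $c\ne Q(u)$. Define

$$q_n=\frac{\Gamma_{s,\theta}(f_n+t_nh_n)-\Gamma_{s,\theta}f_n}{t_n},\qquad\gamma_n=\frac{c_{f_n+t_nh_n}-c_{f_n}}{t_n},$$

$$\omega(v)=\theta\,1\{v\le s,\ Q(v)>c\}+(1-\theta)\,1\{v>s,\ Q(v)<c\}.$$

We have $|q_n|\le2\|h_n\|_\infty$ and $|\gamma_n|\le\|h_n\|_\infty$. Both levels in the definition of $\gamma_n$ tend to $c$. Hence, if $v_n\to v$ with $v\ne s$ and $Q(v)\ne c$, then for all large $n$

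$$q_n(v_n)=-\omega(v)\{h_n(v_n)-\gamma_n\}. \tag{A.3}$$

If $s\in Z$, then $\omega=0$, so $q_n(u_n)\to0$ for every $u_n\to u$.

If $s\in O$, then $\int\omega>0$, and (A.3) with $v_n=v$ applies to almost every $v$. Since $\int q_n=0$, bounded convergence gives $\int\omega\,(h_n-\gamma_n)\to0$. Therefore $\gamma_n\to\gamma:=\int\omega h/\int\omega$, and
$$q_n(u_n)\to-\omega(u)\{h(u)-\gamma\}\quad\text{for every }u_n\to u.$$

Multiply by $w_k$ and integrate over $(s,\theta)$. The $k$th difference quotient, evaluated at $u_n$, converges to a limit $\dot B_kh(u)$ that does not depend on the sequences. Lemma 1 gives continuity and uniform convergence. The bound on $\dot B_kh$ and the convergence of the sum follow from (A.1).

Finally, let $u\in Z$. For $s>u$ we have $c\ge m(s)\ge Q(u)$, and for $s<u$ we have $c\le M(s)\le Q(u)$. In both cases $\omega(u)=0$, so $\dot B_kh(u)=0$. □

The next two lemmas show that the transfers generate enough directions.

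**Lemma 4** (Measures Orthogonal to the Transfers). *Let $Q\in C$, and let $\nu$ be a finite signed measure on $\mathcal U$ with $\int B_kQ\,d\nu=0$ for all $k$. Then on each connected component of $O$, the measure $\nu$ is a constant multiple of $\lambda$.*

*Proof.* The bounded function $(s,\theta)\mapsto\int\Gamma_{s,\theta}Q\,d\nu$ is orthogonal to every monomial, so it vanishes almost everywhere. By Lemma 2 and dominated convergence, it is continuous along sequences $(s_j,\theta_j)\to(s,\theta)$ with $s_j>s$. Hence it vanishes everywhere on $(0,1)^2$. Taking $\theta=R/(L+R)$, we obtain

$$\frac{\int_{[0,s]}(Q-c)_+\,d\nu}{L(s,c)}=\frac{\int_{(s,1]}(c-Q)_+\,d\nu}{R(s,c)}\qquad\text{for }0<s<1,\ \ m(s)<c<M(s). \tag{A.4}$$

Let $u\in O$, so that $m(u)<Q(u)$ or $Q(u)<M(u)$. In the first case, choose $c$ and a relatively open interval $I\ni u$ on which $m<c<Q$. Note that $1\notin I$. Since $(c-Q)_+$ vanishes on $I$, the right side of (A.4) has the same value $\rho$ for all $s\in I\cap(0,1)$.

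The signed measure $(Q-c)_+\,d(\nu-\rho\lambda)$ therefore gives mass zero to $[0,s]$ for all such $s$. So it vanishes on $I$; if $0\in I$, let $s\downarrow0$ to exclude an atom there. Since $Q-c>0$ on $I$, we conclude that $\nu=\rho\lambda$ on $I$.

In the second case, choose $I$ on which $Q<c<M$, and exchange the roles of the two sides of (A.4). Thus $\nu$ has a locally constant density on $O$, and the claim follows by connectedness. □

**Lemma 5** (Density on Level Sets). *Let $Q\in\mathcal Q$, $\varepsilon\in[0,1]$ and $u\in\mathcal U$. The set*

$$K=\{v:\ A_{\varepsilon,\xi}Q(v)=(A_{\varepsilon,\xi}Q)^*(u)\text{ for some }\xi\in\Xi\}$$

*is nonempty and compact, and the functions $1,B_1Q,B_2Q,\dots$ span a dense subspace of $C(K)$. If $\varepsilon>0$ and $u\in Z$, then $K=\{u\}$.*

*Proof.* The set $K$ is the projection of a nonempty closed subset of $\Xi\times\mathcal U$, so it is compact. Let $\nu$ be a finite signed measure carried by $K$, with total mass zero and $\int B_kQ\,d\nu=0$ for all $k$. By the Hahn–Banach and Riesz theorems, it suffices to show that $\nu=0$.

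*Case $\varepsilon=0$.* Here $K$ is a level set $\{Q=y\}$. It contains no component $I$ of $O$. To see this, suppose $Q=y$ on $I$. An endpoint of $I$ that is not in $I$ belongs to $Z$ and has value $y$. Then $Q\le y$ to the left of $I$ and $Q\ge y$ to the right of $I$, which gives the contradiction $I\subset Z$.

So every component of $O$ contains an interval disjoint from $K$. By Lemma 4, $\nu$ vanishes on $O$. The set $K\cap Z$ has at most one point, because $Q$ has no plateau. Since $\nu$ has total mass zero, $\nu=0$.

*Case $\varepsilon>0$.* Fix $\xi\in\Xi$ and put $g=A_{\varepsilon,\xi}Q$. We claim that

$$\operatorname{sign}\{g(v)-Q(z)\}=\operatorname{sign}(v-z)\qquad\text{for all }z\in Z,\ v\in\mathcal U. \tag{A.5}$$

By Lemma 2, $P_{s,\theta}$ fixes the continuous nondecreasing curves $m$ and $M$. Hence $m\le P_{s,\theta}Q\le M$, and in particular $g(z)=Q(z)$.

Let $v<z$. By (A.2), $g(v)$ is an average of $Q(v)$ and the values $P_{s,\theta}Q(v)$, with strictly positive weights. All these values are at most $M(v)\le Q(z)$. If $Q(v)<Q(z)$, then $g(v)<Q(z)$.

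If instead $Q(v)=Q(z)$, then $v\in O$, because there is no plateau. So $O\cap(v,z)$ contains an interval. For $s$ in this interval, Lemma 2 gives $c_Q(s,\theta)<M(s)\le Q(v)$, and hence $P_{s,\theta}Q(v)<Q(v)$. Again $g(v)<Q(z)$. The case $v>z$ is symmetric, and (A.5) is proved.

The function $g^*$ is nondecreasing and has the same distribution and range as $g$. Therefore (A.5) holds for $g^*$ as well. It follows that every $v\in K$ satisfies
$$\operatorname{sign}(v-z)=\operatorname{sign}(u-z)\qquad\text{for all }z\in Z.$$
If $u\in Z$, this gives $K=\{u\}$, and so $\nu=0$. If $u\in O$, it shows that $K$ lies in the component of $O$ containing $u$. On that component $\nu$ is a multiple of $\lambda$ by Lemma 4, and its total mass is zero. Again $\nu=0$. □

**Lemma 6** (Locality of Rearrangement). *Let $g\in C$, let $u_n\to u$, and let $V$ be a relatively open set containing $\{g=g^*(u)\}$. If $g_n\to g$ and $\tilde g_n\to g$ in $\ell^\infty$, then for all large $n$*

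$$|g_n^*(u_n)-\tilde g_n^*(u_n)|\le\sup_V|g_n-\tilde g_n|.$$

*Proof.* Put $y=g^*(u)$, and choose $\delta>0$ with $|g-y|>2\delta$ off $V$. Let $\chi$ be truncation to $[y-\delta,y+\delta]$. For large $n$ we have $\chi\circ g_n=\chi\circ\tilde g_n$ off $V$. Since $g^*$ is continuous, $g_n^*(u_n)\to y$. So eventually $g_n^*(u_n)=(\chi\circ g_n)^*(u_n)$, and likewise for $\tilde g_n$. Now apply the contraction property of rearrangement to the truncated functions. □

### A.3. Proof of Proposition 2

*Step 1: replacing a perturbation of the curve by a perturbation of $\xi$.* Fix $Q\in\mathcal Q$, $h\in C$, $u\in\mathcal U$, $\varepsilon\in[0,1]$ and $\delta>0$. Let $K$ be the set in Lemma 5, and put
$$H_\xi=h+\varepsilon\sum_k\xi_k\dot B_kh.$$
Truncate this series, and apply Lemma 5 to each of the finitely many functions that remain. This yields an integer $N$ and affine functions $\alpha_0,\dots,\alpha_N$ of $(\xi_1,\dots,\xi_N)$ such that

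$$\max_{\xi\in\Xi}\Big|H_\xi(v)-\alpha_0(\xi)-\sum_{j=1}^N\alpha_j(\xi)B_jQ(v)\Big|<\delta \tag{A.6}$$

for all $v\in K$. We may increase $N$ by adding zero coefficients. The left side of (A.6) is continuous in $v$, so the inequality holds on a relatively open set $V\supset K$. Write $\alpha=(\alpha_1,\dots,\alpha_N)$, padded with zeros when it is added to a sequence.

Consider any sequences $f_n\to Q$, $h_n\to h$, $u_n\to u$ and $\varepsilon_n\to\varepsilon$, with $\varepsilon_n\in(0,1]$ and $0\ne\tau_n:=t_n/\varepsilon_n\to0$. Define

$$\Delta_n=\frac{T_{\varepsilon_n}(f_n+t_nh_n)(u_n)-T_{\varepsilon_n}f_n(u_n)}{t_n},\qquad
\Phi_n(\xi)=\frac{(A_{\varepsilon_n,\xi}f_n)^*(u_n)-f_n^*(u_n)}{\varepsilon_n}.$$

The function $\Phi_n$ is defined for all bounded sequences $\xi$. By (A.1),

$$|\Phi_n(\xi)|\le2\|f_n\|_\infty\sup_k|\xi_k|. \tag{A.7}$$

For fixed $\xi\in\Xi$, Lemma 3 and (A.1) give the uniform expansions

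$$\begin{aligned}
g_n&:=A_{\varepsilon_n,\xi}(f_n+t_nh_n)=A_{\varepsilon_n,\xi}f_n+t_n\{H_\xi+o(1)\},\\
\tilde g_n&:=t_n\alpha_0(\xi)+A_{\varepsilon_n,\,\xi+\tau_n\alpha(\xi)}f_n=A_{\varepsilon_n,\xi}f_n+t_n\Big\{\alpha_0(\xi)+\sum_{j=1}^N\alpha_j(\xi)B_jQ+o(1)\Big\}.
\end{aligned}$$

Both functions converge uniformly to $A_{\varepsilon,\xi}Q$. By Lemma 6 and (A.6),
$$\limsup_n\frac{|g_n^*(u_n)-\tilde g_n^*(u_n)|}{|t_n|}\le\delta.$$
By (A.1), this ratio is bounded uniformly in $n$ and $\xi\in\Xi$. Taking expectations and using Fatou's lemma, we get

$$\limsup_n\Big|\Delta_n-E\alpha_0(\xi)-\frac{E\Phi_n(\xi+\tau_n\alpha(\xi))-E\Phi_n(\xi)}{\tau_n}\Big|\le\delta. \tag{A.8}$$

*Step 2: differentiating the density of $\xi$.* Let $\pi$ be the density of $(\xi_1,\dots,\xi_N)$. It is continuously differentiable and has compact support. For small $\tau$, the affine map $\mathrm{id}+\tau\alpha$ of $\mathbb R^N$ is invertible and carries $\pi$ to the density

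$$\pi_\tau=\frac{\pi\circ(\mathrm{id}+\tau\alpha)^{-1}}{\det(I+\tau\nabla\alpha)}.$$

This function is continuously differentiable jointly in $\tau$ and its argument, and its support stays in a fixed compact set. Hence $(\pi_\tau-\pi)/\tau\to-\operatorname{div}(\pi\alpha)$ in $L^1(\mathbb R^N)$. The remaining coordinates of $\xi$ are independent of the first $N$. So (A.7) and (A.8) imply

$$\limsup_n|\Delta_n-\Lambda_n|\le\delta, \tag{A.9}$$

where

$$\Lambda_n=E\alpha_0(\xi)-E\int_{\mathbb R^N}\Phi_n(z,\xi_{N+1},\xi_{N+2},\dots)\operatorname{div}(\pi\alpha)(z)\,dz .$$

The quantity $\Lambda_n$ is linear in $(\alpha_0,\alpha)$, and it involves neither $t_n$ nor $h_n$.

*Step 3: existence of the derivative, and claim 3.* Let $\varepsilon_n=\varepsilon>0$. Then $\Phi_n(\xi)$ converges boundedly on $\Xi$ to $\{(A_{\varepsilon,\xi}Q)^*(u)-Q^*(u)\}/\varepsilon$. So $\Lambda_n$ has a limit $\Lambda$ that does not depend on the sequences.

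By (A.9), every limit point of $\Delta_n$, for every choice of sequences, is within $\delta$ of $\Lambda$. Since $\delta$ is arbitrary, $\Delta_n$ converges to a number $D_{\varepsilon,Q}h(u)$ that does not depend on the sequences. Moreover,

$$|D_{\varepsilon,Q}h(u)-\Lambda|\le\delta\qquad\text{whenever (A.6) holds on }K. \tag{A.10}$$

Lemma 1 now gives $D_{\varepsilon,Q}h\in C$ and (2.5).

The formula in the proof of Lemma 3 shows that $H_\xi$ is linear in $h$. So linear combinations of approximations (A.6), with a common $N$, approximate the corresponding combinations of directions. Since $\Lambda$ is linear in the coefficients, (A.10) shows that $D_{\varepsilon,Q}$ is linear.

By Proposition 1, $D_{\varepsilon,Q}$ is positive, fixes constants and preserves integrals. The Riesz theorem gives the probability measures $\kappa_u$. If $u\in Z$, then $K=\{u\}$ by Lemma 5 and $H_\xi(u)=h(u)$ by Lemma 3. We may then take $\alpha_0=h(u)$ and $\alpha=0$ for every $\delta$. This gives $D_{\varepsilon,Q}h(u)=h(u)$, and proves claim 3.

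*Step 4: claims 1 and 2.* Let $Q_n\to Q$ in $\mathcal Q$ and $\varepsilon_n\in(0,1]$. By Step 3, we can choose $0<t_n'<\varepsilon_n/n$ such that

$$\Big\|\frac{T_{\varepsilon_n}(Q_n+t_n'h)-T_{\varepsilon_n}Q_n}{t_n'}-D_{\varepsilon_n,Q_n}h\Big\|_\infty<\frac1n. \tag{A.11}$$

For constant $\varepsilon_n=\varepsilon$, (A.11) and (2.5) give $D_{\varepsilon,Q_n}h\to D_{\varepsilon,Q}h$. This completes claim 1.

Suppose that (2.6) fails. Then, along a subsequence, the difference in (2.6) exceeds some $3\delta>0$ in absolute value at points $u_n$. We may assume that $u_n\to u$ and $\varepsilon_n\to\varepsilon\in[0,1]$.

Apply (A.9) with $f_n=Q_n$ twice, first to $(t_n,h_n)$ and then to $(t_n',h)$. The same $\Lambda_n$ appears both times. So the two difference quotients at $u_n$ differ by at most $2\delta+o(1)$. Together with (A.11), this is a contradiction.

*Step 5: claim 4.* Denote the assumed limit by $D_0h$. For fixed $\tau\geq0$ and $\varepsilon\to0$, (A.1) gives
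$$A_{\varepsilon,\xi}(Q+\tau\varepsilon h)=Q+\varepsilon\Big\{\tau h+\sum_k\xi_kB_kQ+o(1)\Big\}.$$
Use the contraction property of rearrangement, bounded convergence and the linearity of $D_0$. For each $\tau>0$ they give

$$\frac{T_\varepsilon(Q+\tau\varepsilon h)(u)-T_\varepsilon Q(u)}{\tau\varepsilon}\to D_0h .$$

Given $\varepsilon_n\to0$, this convergence persists along some sequence $\tau_n$ that tends to zero slowly enough. Claim 2 with $t_n=\tau_n\varepsilon_n$ then gives $D_{\varepsilon_n,Q}h(u)\to D_0h$. □

### A.4. Proof of Proposition 3

Apply (2.1) with a constant $g$ lying above both $f$ and $Tf$, and then with a constant lying below both. This gives $\int Tf=\int f$. Next take $g=M_f$, which lies above $f$:

$$\int|M_f-Tf|\le\int(M_f-f)=\int(M_f-Tf).$$

So $Tf\le M_f$ almost everywhere. Similarly, $Tf\ge m_f$ almost everywhere. All three functions are nondecreasing, and hence
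$$m_f(v_1)\le Tf(v_2)\le M_f(v_3)\qquad\text{whenever }v_1<v_2<v_3.$$

Choose $u<u'<v'<v$, and write $S(f)=Tf(v)-Tf(u)$. For $g\in\ell^\infty$ and $t>0$, the last display and (1.3) give

$$\Big(\inf_{[v',1]}g-\sup_{[0,u']}g\Big)_+\le\frac{S(Q+tg)}{t}\le2\|g\|_\infty. \tag{A.12}$$

In particular $S(Q)=0$. Let $h\in C$ equal $0$ on $[0,u']$ and $1$ on $[v',1]$. Then $S(Q+th)\ge t$ for $t>0$, and $S(Q+th)\ge0$ for $t<0$. The difference quotients are thus at least $1$ on the right and at most $0$ on the left. □

### A.5. Proof of Proposition 4

For bounded measurable $h$ on $\mathcal U\times\mathcal X$, let

$$e_n(h)=\big\|r_n\{T_n(Q_n+h/r_n)-T_nQ_n\}-D_nh\big\|_\infty .$$

Suppose that $h_n\to h$ uniformly along a subsequence, with $h$ continuous. We claim that $e_n(h_n)\to0$. If not, choose $x_n$ nearly attaining the supremum, and pass to a further subsequence with $x_n\to x$ on which $e_n(h_n)$ stays away from zero. Then $Q_n(\cdot,x_n)\to Q(\cdot,x)$ and $h_n(\cdot,x_n)\to h(\cdot,x)$. Since $D_n$ is a contraction, (2.6) with $t_n=1/r_n$ gives a contradiction.

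The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) now yields $e_n(G_n)=o_P(1)$. This is (2.7). Composition with $D_n$ does not increase bounded Lipschitz norms, so the laws of $D_nG_n$ and $D_nG$ approach each other.

By claim 1 of Proposition 2 and compactness of $\mathcal X$, the operator $D_n$ preserves joint continuity. For the same reason, when $\varepsilon$ is fixed, $D_nh\to D_{\varepsilon,Q}h$ uniformly for each continuous $h$. Claim 1 follows.

Under (B), the pair $(G_n,\tilde G_n)$ converges unconditionally to two independent copies of $G$. So $e_n(G_n+\tilde G_n)=o_P(1)$. Subtracting (2.7) gives claim 2.

For claim 3, consider the seminorms $N_n(h)=\|D_nh\|_\infty$. For continuous $h$ they satisfy

$$\Big|\int h(u,x_0)\,du\Big|\le N_n(h)\le\|h\|_\infty .$$

The space $C(\mathcal U\times\mathcal X)$ is separable. So every subsequence has a further subsequence along which $N_n$ converges pointwise on this space to a seminorm $N_\infty$ with the same bounds. Along it, $r_n\|T_n\hat Q-T_nQ_n\|_\infty\Rightarrow N_\infty(G)$ by claim 1. By claim 2 and (B), the conditional law of the bootstrap statistic converges in probability to the same limit.

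Let $F(z)=P(N_\infty(G)\le z)$. The lower bound on $N_\infty$ gives $F(0)=0$. The upper bound gives $F(z)>0$ for $z>0$, since a centered Gaussian measure on a separable Banach space charges every ball about the origin. Gaussian measures are log-concave (Borell, 1974), so $\log F$ is concave on $(0,\infty)$.

Thus $F$ is continuous, and it is strictly increasing wherever $0<F<1$. It follows that $r_n\hat k\to F^{-1}(1-\eta)$ in probability, and that the coverage tends to $1-\eta$ along the further subsequence. Since the original subsequence was arbitrary, claim 3 follows. □

### A.6. Proof of Proposition 5

*Case 1.* Apply (A.12) with $t=1/r_n$ and $g=r_n(\hat Q-Q)$. It shows that $r_nS_n$ is nonnegative and bounded in probability. Suppose that $r_n(S_n-\mu_n)$ has a normal limit. Then $r_n\mu_n$ is bounded, so $r_nS_n$ has a normal limit along a subsequence. This limit is nonnegative, hence constant.

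But the lower bound in (A.12) converges in law to $(\inf_{[v',1]}G-\sup_{[0,u']}G)_+$. This variable is unbounded, because $G$ has full support. We have a contradiction.

*Case 2.* We treat a local minimum. For a local maximum, the same argument applies with maxima in place of minima and the two tails exchanged.

Put $y=Q(v_0)$, and let $g_t=Q+th_t$, where $t\downarrow0$ and $h_t\to h\in C$ uniformly. Choose disjoint closed intervals $I_0,\dots,I_J$ about $v_0,\dots,v_J$, with $Q>y$ on $I_0\setminus\{v_0\}$ and $Q'\ne0$ on the other intervals. For fixed real $z$, consider the contributions to

$$\frac{\lambda\{g_t\le y+tz\}-\lambda\{Q\le y\}}{t}. \tag{A.13}$$

- Outside the intervals, $|Q-y|$ is bounded away from zero. The contribution is zero for small $t$.
- On $I_j$, $j\ge1$, the two sets differ only within $O(t)$ of $v_j$. By a change of variables, the contribution tends to $\{z-h(v_j)\}/|Q'(v_j)|$. This is the calculation behind (1.2).
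- On $I_0$, the contribution is nonnegative. It is zero for small $t$ if $z<h(v_0)$. It tends to infinity if $z>h(v_0)$, because $Q'(v_0)=0$.

So (A.13) is eventually negative if $z<\min\{h(v_0),\bar h\}$, and eventually positive if $z>\min\{h(v_0),\bar h\}$. Therefore

$$\frac{g_t^*(u_0)-y}{t}\to\min\{h(v_0),\bar h\}, \tag{A.14}$$

and the same holds with $g_t^*(u_0+)$ in place of $g_t^*(u_0)$. By the extended continuous mapping theorem,
$$r_n(\hat Q^*(u_0)-y)\Rightarrow\min(X,Y),\qquad X=G(v_0),\quad Y=\bar G.$$

Let $\sigma_1^2=\max(\operatorname{Var}X,\operatorname{Var}Y)$ and $\sigma_2^2=\operatorname{Var}\{(X+Y)/2\}$. Since $\operatorname{Var}(X-Y)>0$, we have $\sigma_2<\sigma_1$.

Suppose that $r_n(S_n-\mu_n)$ has a normal limit. The sequence $r_n(S_n-y)$ is bounded in probability. As in Case 1, it converges along a subsequence to a normal variable $X'$, with variance $\sigma^2\ge0$, say. Let $\mathcal N$ be standard normal. For every $z>0$, the portmanteau theorem gives

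$$\begin{aligned}
P(X'\le-z+L_0)&\ge P(\min(X,Y)<-z)\ge P(\sigma_1\mathcal N>z),\\
P(X'>z+L_0)&\le P(\min(X,Y)\ge z)\le P(\sigma_2\mathcal N\ge z).
\end{aligned}$$

Let $z\to\infty$. The first line forces $\sigma\ge\sigma_1$, and the second forces $\sigma\le\sigma_2$. This contradicts $\sigma_2<\sigma_1$. □

### A.7. Proof of Corollary 2

Sufficiency in claim 1 is Proposition 4. For necessity, suppose that (2.7) holds while $r_n\varepsilon_n$ is bounded along a subsequence. The variables $D_nG(u_0)$ are centered normal with bounded variances. So $r_n\{T_n\hat Q(u_0)-T_nQ(u_0)\}$ has a normal limit along a further subsequence.

On the other hand, Proposition 1 gives
$$r_n|T_n\hat Q(u_0)-\hat Q^*(u_0)|\le r_n\varepsilon_n\,d(\hat Q),$$
and $d(\hat Q)\to d(Q)$ in probability. This contradicts case 2 of Proposition 5.

For claim 2, recall from A.4 that $T$ preserves integrals. Equivariance then gives $\int\varphi(Tf)=\int\varphi(f)$ for all continuous strictly increasing $\varphi$. Every Lipschitz function is a difference of two such functions, so $Tf$ and $f$ have the same distribution.

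Since $Tf$ is nondecreasing, $Tf=f^*$ almost everywhere, and $f^*(u_0)\le Tf(u_0)\le f^*(u_0+)$. By (A.14), the one-sided derivative of $f\mapsto Tf(u_0)$ at $Q$ is $h\mapsto\min\{h(v_0),\bar h\}$. This map is not linear. □
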